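# Beyond the Average Expert: When Do Generalized Means Improve with Ensemble Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized generalized mean of order $r$ combines probability densities, with geometric pooling ($r=0$) and linear pooling ($r=1$) as special cases. Razafindralambo et al. (2026) proved that $r\in[0,1]$ is exactly the range in which its log-likelihood is always at least that of the average expert. We strengthen their theorem by comparing the aggregate with its sub-ensembles of every size. We show that the average log-likelihood is nondecreasing in the ensemble size, for all experts and at every data point, if and only if $r=0$ or $1/2\le r\le1$. Earlier convexity arguments cover only $r=0$ and $r=1$. On the whole of $[0,1]$, we show that an ensemble of $k$ experts keeps at least a fraction $\frac k2\log_2\frac{k}{k-1}>0.72$ of the average gain reached at any smaller size, and that this constant is optimal for each $k$. Finally, we determine the worst-case cost of the $k$-th expert: exactly for $r\notin[0,1]$, and asymptotically, with the sharp constant, for $0<r<1/2$.

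## 1 Introduction

| Order | Always at least as good as the average expert? | Worst-case cost of the $k$-th expert |
|---|---|---|
| $r<0$ | no | $+\infty$ |
| $r=0$ | yes | $0$ (known) |
| $0<r<1/2$ | yes | $\sim C_r\,k^{-1/(1-r)}$ |
| $1/2\le r<1$ | yes | $0$ |
| $r=1$ | yes | $0$ (known) |
| $r>1$ | no | $(1-\frac1r)\log\frac{k}{k-1}$ |

*Table 1:* **The reliable interval $[0,1]$ splits at $r=1/2$.** The middle column is due to Razafindralambo et al. (2026). The last column is given by Theorems 3.1 and 3.3.

Building an ensemble of probabilistic models, such as a Deep Ensemble (Lakshminarayanan et al., 2017), involves two choices: how to combine the models, and how many to train. The usual combination rules average either probabilities or logits. Both belong to the family of normalized generalized means, indexed by an order $r\in[-\infty,+\infty]$.

Razafindralambo et al. (2026) addressed the first choice. Their main theorem states that for $r\in[0,1]$ the aggregate $\mathring p_{k,r}$ of positive densities $p^{(1)},\dots,p^{(k)}$ satisfies

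$$\log\mathring p_{k,r}(x)\ge\frac1k\sum_{i=1}^k\log p^{(i)}(x)\qquad\text{for every }x.\tag{1}$$

They also show that this "wisdom of crowds" inequality can fail for every other order.

Inequality (1) compares $k$ experts with one. It leaves open whether ten experts do better than five, and even whether a large ensemble can lose all the benefit of a small one. We answer these questions as follows (see Table 1).

- In Section 3.2 we refine (1) into a chain of inequalities through all ensemble sizes, valid for $r\in\{0\}\cup[1/2,1]$.
- In Section 3.3 we improve (1) for every $r\in[0,1]$. We add to its right-hand side an optimal fraction of the average gain of the sub-ensembles of any given size.
- In Section 3.4 we show that the chain fails for all remaining orders, and we quantify the failure. Section 4 shows that the same set of orders characterizes monotonicity for i.i.d. ensembles.

## 2 Background and notations on sub-ensembles

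Let $\mathcal X$ be a space with a reference measure $\mathrm dx$. The *experts* $p^{(1)},\dots,p^{(k)}$, with $k\ge2$, are probability densities on $\mathcal X$ with values in $(0,\infty)$. We write $[k]=\{1,\dots,k\}$, and $-j$ stands for $[k]\setminus\{j\}$. A *consensus point* is a point at which all experts take the same value.

### 2.1 Generalized power mean of a sub-ensemble

For a nonempty set $A\subseteq[k]$, let

$$M_A(x)=\Big(\frac1{|A|}\sum_{i\in A}p^{(i)}(x)^r\Big)^{1/r},\qquad Z_A=\int M_A\,\mathrm dx,\qquad \mathring p_A=\frac{M_A}{Z_A}.$$

For $r=0,-\infty,+\infty$, the function $M_A$ is the geometric mean, the minimum and the maximum respectively. We set $1/\infty=0$. Since $0<M_A\le\sum_{i\in A}p^{(i)}$, the constant $Z_A$ is positive and finite. For $A=[k]$ we write $M_{k,r}$, $Z_{k,r}$ and $\mathring p_{k,r}$.

**Definition 2.1 (Log-likelihood at size $m$).** Let $\mathbb E_m$ denote the average over all $A\subseteq[k]$ with $|A|=m$. We set

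$$\mathcal L_m(x)=\mathbb E_m\log\mathring p_A(x).$$

In this notation, (1) reads $\mathcal L_k(x)\ge\mathcal L_1(x)$.

### 2.2 A canonical example: confident classifiers

Take $\mathcal X=\{0,1,\dots,L\}$ and let expert $i$ vote for a label $v_i\ge1$:

$$p^{(i)}=(1-\eta)\,\delta_{v_i}+\eta\,\mathrm{Unif}(\mathcal X).$$

Label $0$ is a consensus point. Let $w_1,w_2,\dots$ be the nonzero vote frequencies within $A$. For $r\in(0,+\infty]$, continuity of the power mean gives

$$\log\mathring p_A(0)-\mathcal L_1(0)=-\log Z_A\ \xrightarrow[\eta\to0]{}\ -\log\sum_\ell w_\ell^{1/r}.\tag{2}$$

For $r\ne1$, this limit is a multiple of the Rényi entropy of order $1/r$ of the votes.

### 2.3 Related work

Generalized means of densities were studied by Cooke (1991) and Amari (2007). They are also called Hölder pools (Koliander et al., 2022), and the order $r=1/2$ is used in multimodal variational autoencoders by Vo and Valera (2026).

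The closest result on ensemble size is due to Mattei and Garreau (2025). They prove that averaged predictions improve monotonically under a convex loss, by writing the full average as the mean of the leave-one-out averages. We borrow this device, a version of which also appears in Burda et al. (2016). Their result covers $r=0$ and $r=1$, because the log-loss is convex in logits and in probabilities.

For every $r\in(0,1)$, however, the log-loss is not convex in the averaged quantity $M_A^r$. Indeed, the limit in (2) equals $0$ at a vertex of the simplex and $(\frac1r-1)\log L$ at its center, but is at most $\frac1r\log2$ halfway between them. It is therefore not concave in $w$ when $L$ is large.

Finally, $\frac r{r-1}\log Z_{k,r}$ is the information radius of Sibson (1969), which is known to be at most $\log k$ (see Esposito et al., 2024). Ben-Bassat and Raviv (1978) showed that Rényi entropy on two symbols is concave up to order $2$, and that on large alphabets concavity fails above order $1$. Our threshold $1/r=2$ is their two-symbol threshold. We show that it governs monotonicity for arbitrary densities, where concavity is not available.

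## 3 Likelihood guarantees across ensemble sizes

Section 3.1 reduces the problem to the normalization constants. Sections 3.2 and 3.3 give the two strengthenings of (1), and Section 3.4 treats the orders for which monotonicity fails.

### 3.1 What can make a larger ensemble worse?

We decompose $\mathcal L_m(x)=N_m(x)+H_m$, where

$$N_m(x)=\mathbb E_m\log M_A(x),\qquad H_m=-\mathbb E_m\log Z_A.$$

Note that $H_1=0$. Deleting a uniform element from a uniform $m$-subset leaves a uniform $(m-1)$-subset. Hence $\mathcal L_m-\mathcal L_{m-1}$ is the average, over all sub-ensembles of size $m$, of their own last increments. The same holds for $N$ and $H$. To prove monotonicity, it thus suffices to treat the step from $k-1$ to $k$ for every ensemble.

**Lemma 3.1 (Only normalization can hurt).** If $r\in[0,+\infty]$, then $N_1(x)\le\dots\le N_k(x)$.

*Proof.* For $0<r<\infty$ we have $M_{k,r}^r=\frac1k\sum_jM_{-j}^r$, so concavity of the logarithm gives $N_k\ge N_{k-1}$. For $r=0$ there is equality. For $r=+\infty$ we have $M_{k,r}\ge M_{-j}$ for every $j$. ∎

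To study $H_m$ when $0<r<1$, we set

$$q=\frac1r,\qquad s=\frac1{kZ_{k,r}^r},\qquad a_j(x)=\frac{p^{(j)}(x)^r}{\sum_ip^{(i)}(x)^r}\in(0,1).$$

We call $a_j$ the *share* of expert $j$. Let $\mathsf E$ denote expectation under $\mathring p_{k,r}$, and let $\mu_j=\mathsf E\,a_j$. Then $\sum_j\mu_j=1$.

**Proposition 3.1 (All shares have the same $q$-th moment).** Let $0<r<1$. For every nonempty $A\subseteq[k]$,

$$\mathsf E\Big(\sum_{j\in A}a_j\Big)^q=(|A|\,s)^q\,Z_A.\tag{3}$$

In particular, $\mathsf E\,a_j^q=s^q$ and $s^q\le\mu_j\le s$ for all $j$, and $1/k\le s\le k^{-r}$. Moreover,

$$H_k-H_{k-1}=\frac1k\sum_{j=1}^k\log\mathsf E(1-a_j)^q-q\log\Big(1-\frac1k\Big).\tag{4}$$

*Proof.* We have $\sum_{j\in A}a_j=|A|M_A^r/(kM_{k,r}^r)$. Raising this to the power $q$ and integrating against $M_{k,r}/Z_{k,r}$ gives (3).

Taking $A=\{j\}$ gives $\mathsf E\,a_j^q=s^q$. Then $s^q\le\mu_j$ because $a_j^q\le a_j$, and $\mu_j\le s$ by Jensen's inequality. Summing over $j$ yields $ks^q\le1\le ks$.

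Taking $A=-j$ gives $\mathsf E(1-a_j)^q=(1-1/k)^qZ_{-j}/Z_{k,r}$, which implies (4). ∎

### 3.2 When does every additional expert help?

The next lemma replaces convexity. Once the $q$-th moment is fixed, it bounds each term of (4) from below by an affine function of $\mu_j$.

**Lemma 3.2 (Tangent inequality).** Let $1<q\le2$. Let $a$ be a random variable in $(0,1)$, and put $\mu=\mathsf E\,a$ and $s=(\mathsf E\,a^q)^{1/q}$. Then

$$\log\mathsf E(1-a)^q\ge q\log(1-s)+q\,\frac{s-\mu}{1-s}.$$

*Proof.* For $u\ge0$ and $v>0$, define $B(u,v)=u^q-v^q-qv^{q-1}(u-v)$. By Taylor's formula,

$$B(u,v)=q(q-1)(u-v)^2\int_0^1(1-z)\big(v+z(u-v)\big)^{q-2}\,\mathrm dz.\tag{5}$$

Since $q\le2$, the integral is nonincreasing in $u$. Comparing with $u=0$ and with $u=1$ gives

$$B(a,s)\le(q-1)s^{q-2}(a-s)^2,\qquad B(1-a,1-s)\ge\frac{B(1,1-s)}{s^2}(a-s)^2.$$

Let $\delta=s-\mu\ge0$. As $\mathsf E\,B(a,s)=qs^{q-1}\delta$, the first bound yields $\mathsf E(a-s)^2\ge qs\delta/(q-1)$. We insert this in the second bound and use $B(1,1-s)=1-(1-s)^{q-1}(1+(q-1)s)$:

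$$\begin{aligned}\mathsf E(1-a)^q&=(1-s)^q+q(1-s)^{q-1}\delta+\mathsf E\,B(1-a,1-s)\\&\ge(1-s)^q+q(1-s)^{q-1}\delta+\frac{q\delta}{(q-1)s}B(1,1-s)\\&=(1-s)^q+q\delta\,\frac{1-(1-s)^{q-1}}{(q-1)s}.\end{aligned}$$

Let $y=\delta/(1-s)$. From $\mu\ge s^q\ge s^2$ we get $0\le y\le s$. Hence $(1-sz)^{-q}\ge e^{qsz}\ge e^{qyz}$ for $z\in[0,1]$, and

$$\frac{\mathsf E(1-a)^q}{(1-s)^q}\ge1+qy\int_0^1(1-sz)^{-q}\,\mathrm dz\ge1+qy\int_0^1e^{qyz}\,\mathrm dz=e^{qy}.$$

Taking logarithms finishes the proof. ∎

**Theorem 3.1 (Monotone Wisdom of Crowds).** Let $r\in\{0\}\cup[1/2,1]$. For all experts and every $x\in\mathcal X$,

$$\log\mathring p_{k,r}(x)=\mathcal L_k(x)\ge\mathcal L_{k-1}(x)\ge\dots\ge\mathcal L_1(x)=\frac1k\sum_{i=1}^k\log p^{(i)}(x).\tag{6}$$

If $1/2\le r<1$, then moreover

$$\mathcal L_k(x)-\mathcal L_{k-1}(x)\ge\frac{\rho-1-\log\rho}{r},\qquad\text{where }\rho=\frac{k-1}{k-Z_{k,r}^{-r}}\ge1,\tag{7}$$

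and every inequality in (6) is strict unless all experts coincide almost everywhere.

*Proof.* By Lemma 3.1, it suffices to bound $H_k-H_{k-1}$ from below.

We first recall the two known cases. For $r=1$, every $Z_A$ equals $1$. For $r=0$, we have $M_{k,0}=\prod_jM_{-j}^{1/k}$, so Hölder's inequality gives $Z_{k,0}\le\prod_jZ_{-j}^{1/k}$. In both cases $H_k\ge H_{k-1}$.

Now let $1/2\le r<1$. By Proposition 3.1, Lemma 3.2 applies to every share $a_j$ with the same value of $s$. The numbers $\mu_j$ have average $1/k$, so (4) gives

$$H_k-H_{k-1}\ge q\Big(\log\frac{1-s}{1-1/k}+\frac{s-1/k}{1-s}\Big)=q(\rho-1-\log\rho)\ge0,$$

since $\rho=(1-1/k)/(1-s)$. This proves (7), and hence (6).

Finally, suppose that two experts differ on a set of positive measure. Every $A$ containing both has $Z_A<1$, by the strict power mean inequality. The bound (7) for the ensemble $A$ is then positive. Such sets $A$ exist at every size $m\ge2$, so every step of (6) is strict. ∎

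In words, for these orders, discarding an expert at random never raises the expected log-likelihood of any observation.

### 3.3 How much of the gain is kept on all of $[0,1]$?

We will see that (6) can fail for $0<r<1/2$. Even then, a large ensemble keeps most of the benefit of smaller ones. Define

$$c_k=\frac k2\log_2\frac k{k-1}.$$

This sequence decreases from $c_2=1$ to $1/\log4=0.721\ldots$ The following estimate is proved in Appendix A.

**Lemma 3.3 (Sampling inequality).** Let $t_1,\dots,t_k\in[0,1]$ have mean $\theta>0$, and put $T_A=\sum_{i\in A}t_i$. For $1\le m\le k$,

$$\mathbb E_m\log\frac m{\max(T_A,1)}\le\frac1{c_k}\log\frac1\theta.$$

**Theorem 3.2 (Optimal Retention of the Gain).** Let $r\in[0,1]$. For all experts and every $x\in\mathcal X$,

$$\log\mathring p_{k,r}(x)\ge\frac1k\sum_{i=1}^k\log p^{(i)}(x)+c_k\max_{1\le m\le k}\big(\mathcal L_m(x)-\mathcal L_1(x)\big).\tag{8}$$

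For each $k\ge2$, no constant larger than $c_k$ is valid for all $r\in[0,1]$.

*Proof.* Theorem 3.1 covers $r\in\{0,1\}$, so let $0<r<1$. Put $t_j=\mu_j/s\in[0,1]$. These numbers have mean $\theta=1/(ks)=Z_{k,r}^r$.

The $L^q$ norm of $\sum_{j\in A}a_j$ is at least its mean $sT_A$. It is also at least the norm $s$ of a single share. So (3) gives $|A|Z_A^r\ge\max(T_A,1)$. By Lemma 3.3,

$$rH_m\le\mathbb E_m\log\frac m{\max(T_A,1)}\le\frac1{c_k}\log\frac1\theta=\frac{rH_k}{c_k}.$$

Lemma 3.1 and $c_k\le1$ give $N_k-N_1\ge c_k(N_m-N_1)$. Adding $H_k\ge c_kH_m$ proves (8).

For optimality, let $k-1$ confident classifiers vote for label $1$ and the last one for label $2$. By (2), as $\eta\to0$,

$$\frac{\mathcal L_k(0)-\mathcal L_1(0)}{\mathcal L_2(0)-\mathcal L_1(0)}\longrightarrow\frac{-\log\big((1-1/k)^q+k^{-q}\big)}{\frac2k(q-1)\log2}.$$

The right-hand side tends to $c_k$ as $q=1/r\to\infty$. ∎

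Keeping only the term $m=1$ in (8) recovers (1).

### 3.4 Failure cases outside the monotone range

We define the worst-case cost of the $k$-th expert as

$$\Delta_k(r)=\sup\big(\mathcal L_{k-1}(x)-\mathcal L_k(x)\big),$$

where the supremum runs over all spaces, all ensembles of $k$ experts and all points. Identical experts give the value $0$, so Theorem 3.1 says that $\Delta_k$ vanishes on $\{0\}\cup[1/2,1]$.

**Theorem 3.3 (Cost of an Additional Expert).**

1. If $-\infty\le r<0$, then $\Delta_k(r)=+\infty$ for every $k\ge2$.
2. If $1<r\le+\infty$, then $\Delta_k(r)=(1-\frac1r)\log\frac k{k-1}$ for every $k\ge2$.
3. If $0<r<1/2$, then as $k\to\infty$,
$$\Delta_k(r)\sim C_r\,k^{-1/(1-r)},\qquad C_r=\frac{1-r}{2r}\Big(\frac r{2(1-r)}\Big)^{r/(1-r)}.$$

Consequently, (6) holds for all ensembles of all sizes if and only if $r\in\{0\}\cup[1/2,1]$.

The proof is in Appendix B. Each regime has its own extremal configuration.

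**A single veto is worst when $r<0$.** One expert assigns almost no mass to the observation. Every sub-ensemble containing this expert inherits the error, and larger sub-ensembles contain it more often.

**Complete disagreement is worst when $r>1$.** All experts vote for different labels. Each new vote increases the normalization constant and so takes mass from the consensus point.

**A small bloc is asymptotically worst when $0<r<1/2$.** A group of order $k^{r/(1-r)}$ experts votes for one label, and each remaining expert votes for a label of its own.

Small ensembles can also fail in this last regime. Take $r=1/3$ and five confident classifiers, four voting for label $1$ and one for label $2$. By (2),

$$\mathcal L_4(0)-\mathcal L_5(0)\longrightarrow\log\frac{13}{25}-\frac45\log\frac7{16}\approx0.0074>0.$$

## 4 Consequences for Deep Ensembles

Independently trained networks form an i.i.d., hence exchangeable, sequence of random experts. For such a sequence, let

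$$\Lambda_k(x)=\mathbb E\log\mathring p_{k,r}(x),\qquad k\ge1.$$

The expectation is over the experts, and we assume that it exists and is finite.

**Corollary 4.1 (Monotonicity for random ensembles).** If $r\in\{0\}\cup[1/2,1]$, then $\Lambda_k(x)$ is nondecreasing in $k$ for every exchangeable ensemble and every $x$. For every other $r$, this fails for some i.i.d. ensemble. If $0<r<1/2$, there is an i.i.d. ensemble of Gaussian experts for which $\Lambda_k(0)<\Lambda_{k-1}(0)$ for all large $k$.

*Proof.* Exchangeability gives $\mathbb E\,\mathcal L_m(x)=\Lambda_m(x)$, so the first claim follows from (6).

If $r\notin[0,1]$, Theorem 3.3 provides two experts and a point with $\mathcal L_2(x)<\mathcal L_1(x)$. Drawing each member uniformly from these two experts gives $\Lambda_2(x)-\Lambda_1(x)=\frac12(\mathcal L_2(x)-\mathcal L_1(x))<0$.

The Gaussian ensemble is constructed in Appendix C. ∎

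The guarantee holds pointwise. For $r\in\{0\}\cup[1/2,1]$, the expected cross-entropy of a Deep Ensemble on any fixed test set is therefore nonincreasing in the number of networks.

## 5 Conclusion

The orders that beat the average expert form the interval $[0,1]$, but those that benefit from every additional expert form the disconnected set $\{0\}\cup[1/2,1]$. In the gap, monotonicity can fail, although at least $72\%$ of the average gain at any smaller size is kept. For $0<r<1/2$ we determined $\Delta_k(r)$ only asymptotically. Its exact value at a fixed $k\ge3$ remains open.

# Supplementary Material

The remaining proofs are arranged as follows.

- Appendix A proves the sampling inequality (Lemma 3.3).
- Appendix B proves the worst-case bounds (Theorem 3.3).
- Appendix C constructs the Gaussian ensemble of Corollary 4.1.

We repeatedly use the increasing function

$$\Gamma(z)=-\frac{\log(1-z)}z=\sum_{n\ge0}\frac{z^n}{n+1},\qquad0\le z<1.$$

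In terms of it, $c_k=\Gamma(1/k)/\Gamma(1/2)$ and $\log(1/\theta)=(1-\theta)\Gamma(1-\theta)$.

## A Proof of the sampling inequality

The left-hand side of Lemma 3.3 vanishes if $m=1$ or $\theta=1$. We assume $m\ge2$ and $\theta<1$, and write $T=T_A$.

**Pairs.** Let $m=2$. Put $b=\min(k(1-\theta),1)$ and $U=\min(2-T,1)$. Since $2-T\le\sum_i(1-t_i)=k(1-\theta)$, we have $0\le U\le b$. Thus

$$\log\frac2{\max(T,1)}=\frac U2\,\Gamma(U/2)\le\frac{2-T}2\,\Gamma(b/2).$$

The right-hand side has mean $(1-\theta)\Gamma(b/2)$. On the other hand, $1-\theta\ge b/k$ gives $\log(1/\theta)\ge(1-\theta)\Gamma(b/k)$.

The ratio $\Gamma(b/2)/\Gamma(b/k)$ is the average over $z\in[0,b]$ of the nondecreasing function $\frac{2(k-z)}{k(2-z)}$, with weight $1/(k-z)$. It is therefore nondecreasing in $b$, and at most its value $1/c_k$ at $b=1$. This proves the case $m=2$.

**Larger subsets.** Let $m\ge3$ and $\nu=m\theta=\mathbb E_mT$. If $\nu\le1$, the left-hand side is at most $\log m\le\log(1/\theta)$ and we are done. Assume $\nu>1$, and define

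$$g(\nu)=\frac{\nu\log\nu-\nu+1}{(\nu-1)^2}=\int_0^1\frac{1-z}{1+z(\nu-1)}\,\mathrm dz.$$

The integral shows that $g$ is decreasing and convex on $[1,\infty)$, with $g(1)=1/2$. Also $g(2)=\log4-1>3/8$.

For $t\ge1$, Taylor's formula gives

$$\log\frac\nu t=-\frac{t-\nu}\nu+(t-\nu)^2\int_0^1\frac{1-z}{(\nu+z(t-\nu))^2}\,\mathrm dz.$$

The last integral is largest at $t=1$, where it equals $g(\nu)/\nu$. Hence

$$\log\frac\nu{\max(t,1)}\le-\frac{t-\nu}\nu+\frac{g(\nu)}\nu(t-\nu)^2.\tag{9}$$

This extends to $t\in[0,1]$, where the left-hand side is constant and the right-hand side is decreasing.

The numbers $t_i$ have variance at most $\theta(1-\theta)$. For sampling without replacement, this gives

$$\operatorname{Var}T\le m\,\theta(1-\theta)\frac{k-m}{k-1}\le\nu(1-\theta)\frac{k-3}{k-1}.$$

Averaging (9) at $t=T$, we obtain

$$\mathbb E_m\log\frac m{\max(T,1)}\le\log\frac1\theta+\frac{k-3}{k-1}\,g(\nu)(1-\theta).\tag{10}$$

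We claim that $g(\nu)\le g(2)\,\Gamma(1-\theta)$. For $\nu\ge2$ this follows from $\Gamma\ge1$. For $\nu\in[1,2]$, the bound $\theta\le\nu/3$ gives

$$\Gamma(1-\theta)\ge1+\frac{1-\theta}2\ge\frac{9-\nu}6.$$

The convex function $g$ lies below the affine function $g(2)(9-\nu)/6$ at $\nu=1$ and at $\nu=2$, hence on all of $[1,2]$. This proves the claim.

The right-hand side of (10) is therefore at most $\log(1/\theta)$ multiplied by

$$1+\frac{k-3}{k-1}g(2)=\log4-\frac{2g(2)}{k-1}\le\Big(1-\frac1{2(k-1)}\Big)\log4\le\frac{\log4}{\Gamma(1/k)}=\frac1{c_k}.$$

The first inequality uses $g(2)\ge1/3$. The second uses $\Gamma(1/k)\le1+\frac1{2(k-1)}$, which follows from the series. ∎

## B Worst-case cost of an additional expert

For $r>0$, Lemma 3.1 gives $\mathcal L_{k-1}(x)-\mathcal L_k(x)\le H_{k-1}-H_k$. The upper bounds below are bounds on this last quantity.

### B.1 Negative orders

Let $\mathcal X=\{0,1\}$ and $p^{(1)}=(\eta,1-\eta)$ with $\eta<1/2$. Let all other experts equal $(1/2,1/2)$. Every $Z_A$ lies in $[1/2,2]$. If $1\in A$, then $\eta\le M_A(0)\le k^{1/|r|}\eta$. Otherwise $M_A(0)=1/2$.

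It follows that $\mathcal L_m(0)=\frac mk\log\eta+O(1)$ as $\eta\to0$. Hence

$$\mathcal L_{k-1}(0)-\mathcal L_k(0)=\frac1k\log\frac1\eta+O(1)\longrightarrow+\infty.\qquad∎$$

### B.2 Orders above one

**Lower bound.** Let $k$ confident classifiers vote for $k$ different labels. By (2), $Z_A\to|A|^{1-1/r}$. So $\mathcal L_{k-1}(0)-\mathcal L_k(0)\to(1-\frac1r)\log\frac k{k-1}$.

**Upper bound.** We use submodularity, as in the standard proofs of Han-type inequalities (see Sason, 2022). Let $F(A)=|A|^{1/r}Z_A$ and $F(\emptyset)=0$. Thus $F(A)$ is the integral of $(\sum_{i\in A}(p^{(i)})^r)^{1/r}$, or of $\max_{i\in A}p^{(i)}$ if $r=+\infty$.

For $j\notin A$, the increment $F(A\cup\{j\})-F(A)$ is nonnegative and does not increase when $A$ grows. This follows from concavity of $u\mapsto u^{1/r}$, and is immediate for the maximum. The increment equals $1$ when $A=\emptyset$.

Put $\tau=1/F([k])\in[1/k,1]$ and $d_j=\tau\,(F([k])-F(-j))\in[0,\tau]$. Then

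$$H_{k-1}-H_k=-\frac1k\sum_j\log(1-d_j)-\frac1r\log\frac k{k-1}.\tag{11}$$

Start from $\{i\}$ and add the other experts one at a time. Comparing each increment with $F([k])-F(-j)$ gives $\sum_{j\ne i}d_j\le1-\tau$. Averaging over $i$ gives $\sum_jd_j\le\frac k{k-1}(1-\tau)$.

If $\tau=1$, all $d_j$ vanish and (11) is nonpositive. Otherwise,

$$-\frac1k\sum_j\log(1-d_j)\le\frac{\Gamma(\tau)}k\sum_jd_j\le\frac{(1-\tau)\Gamma(\tau)}{k-1}\le\log\frac k{k-1}.$$

The last step holds because $(1-\tau)\Gamma(\tau)=1-\sum_{n\ge1}\frac{\tau^n}{n(n+1)}$ is decreasing and $\tau\ge1/k$. Inserting this in (11) completes the proof. ∎

### B.3 Orders between zero and one half

Here $q=1/r>2$ is fixed. In terms of $q$, the claimed equivalent is

$$C_r\,k^{-1/(1-r)}=\frac{q-1}{2k}\big(2(q-1)k\big)^{-1/(q-1)}.\tag{12}$$

**Upper bound.** We use the notation of Proposition 3.1. Fix $j$ and write $a=a_j$ and $\mu=\mu_j$. The integral in (5) is now nondecreasing in $u$. Comparing with $u=0$ and with $u=1$, and using $B(1,\mu)\le1$, we get

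$$B(1-a,1-\mu)\ge(q-1)(1-\mu)^{q-2}(a-\mu)^2,\qquad B(a,\mu)\le\frac{(a-\mu)^2}{(1-\mu)^2}.$$

The left-hand sides have expectations $\mathsf E(1-a)^q-(1-\mu)^q$ and $s^q-\mu^q$. Eliminating the variance of $a$ gives

$$\log\mathsf E(1-a)^q\ge\psi(\mu):=q\log(1-\mu)+\log\big(1+(q-1)(s^q-\mu^q)\big).$$

The function $\psi$ is concave on $[0,s]$, so $\psi(\mu_j)\ge\frac{\mu_j}s\psi(s)+(1-\frac{\mu_j}s)\psi(0)$. Averaging over $j$ and using (4),

$$H_{k-1}-H_k\le\frac qk\big(\Gamma(s)-\Gamma(1/k)\big)-\Big(1-\frac1{ks}\Big)\log\big(1+(q-1)s^q\big).$$

Recall that $1/k\le s\le k^{-r}$. The series for $\Gamma$ shows that $\Gamma'(z)\le\frac12(1-z)^{-2}$. We also have $\log(1+z)\ge z/(1+z)$. With $\alpha_k=(1-k^{-r})^{-2}$ and $\beta_k=(1+\frac{q-1}k)^{-1}$, this yields

$$H_{k-1}-H_k\le\Big(1-\frac1{ks}\Big)\Big[\frac{\alpha_kqs}{2k}-\beta_k(q-1)s^q\Big].$$

The first factor lies in $[0,1]$. The maximum of the bracket over $s\ge0$ is positive and is attained at $s^{q-1}=\alpha_k/(2\beta_k(q-1)k)$. Therefore

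$$\Delta_k(r)\le\frac{\alpha_k(q-1)}{2k}\Big(\frac{\alpha_k}{2\beta_k(q-1)k}\Big)^{1/(q-1)}.$$

Since $\alpha_k,\beta_k\to1$, this bound is asymptotic to (12).

**Lower bound.** Let $n=\lceil(2(q-1)k)^{1/(q-1)}\rceil$. Since $q>2$, we have $n\to\infty$ and $n=o(k)$. Let $n$ confident classifiers vote for a common label, and give each of the other $k-n$ a label of its own.

Put $W=n^q+k-n$ and $d=n^q-(n-1)^q$. As $\eta\to0$, (2) gives $Z_{k,r}\to W/k^q$. Likewise, $Z_{-j}$ tends to $(W-d)/(k-1)^q$ if $j$ is in the bloc, and to $(W-1)/(k-1)^q$ otherwise. Using $-\log(1-z)\ge z+z^2/2$ on $[0,1)$,

$$\begin{aligned}k\,\Delta_k(r)&\ge kq\log\Big(1-\frac1k\Big)-n\log\Big(1-\frac dW\Big)-(k-n)\log\Big(1-\frac1W\Big)\\&\ge-q\,\Gamma(1/k)+\frac{nd+k-n}W+\frac{nd^2}{2W^2}.\end{aligned}$$

Write $W=n^q(1+\xi)$. Then

$$\xi=\frac{k-n}{n^q}=\frac{1+o(1)}{2(q-1)n},\qquad\frac{nd}{n^q}=q-\frac{q(q-1)}{2n}+O(n^{-2}).$$

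Up to errors $o(1/n)$, the three terms of the lower bound are

$$-q,\qquad q-\frac{q(q-1)}{2n}-\frac1{2n},\qquad\frac{q^2}{2n}.$$

Their sum is $\frac{q-1}{2n}$. Hence $\Delta_k(r)\ge(1+o(1))\frac{q-1}{2kn}$, which is asymptotic to (12). ∎

## C A Gaussian ensemble that keeps getting worse

Let $0<r<1/2$ and $q=1/r$. We use the symmetric Gaussian pair of Razafindralambo et al. (2026). The last step follows the principle of Mattei and Garreau (2025) that a locally concave loss eventually makes an ensemble worse.

Let $\varphi_\pm$ be the densities of $\mathcal N(\pm b,1)$. For $\theta\in[0,1]$, define

$$f_b(\theta)=\log\int_{\mathbb R}\big((1-\theta)\varphi_-^r+\theta\varphi_+^r\big)^q\,\mathrm dx.$$

The first two $\theta$-derivatives of the integrand are bounded by a multiple of $\varphi_-+\varphi_+$, so $f_b\in C^2[0,1]$.

As $b\to\infty$, the $L^q$ distance between $\varphi_\pm^r$ and its restriction to $\{\pm x>0\}$ tends to zero. These restrictions have disjoint supports, so

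$$f_b(\theta)\longrightarrow\log\big((1-\theta)^q+\theta^q\big).$$

Because $q>2$, the limit has second derivative $-q$ at $\theta=0$ and is not convex. A pointwise limit of convex functions is convex. We can therefore fix $b$ and $\theta\in(0,1)$ with $f_b''(\theta)<0$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. Bernoulli variables with mean $\theta$. Take $p^{(i)}=\varphi_+$ if $\varepsilon_i=1$ and $p^{(i)}=\varphi_-$ otherwise. Let $\bar\varepsilon$ be the mean of $\varepsilon_1,\dots,\varepsilon_k$. Since $0$ is a consensus point,

$$\Lambda_k(0)=\log\varphi_+(0)-\mathbb E f_b(\bar\varepsilon).$$

Deleting index $j$ shifts the mean by $(\bar\varepsilon-\varepsilon_j)/(k-1)$, and these shifts sum to zero. By exchangeability and Taylor's formula,

$$(k-1)^2\big(\Lambda_k(0)-\Lambda_{k-1}(0)\big)=\mathbb E\Big[\frac1{2k}\sum_{j=1}^kf_b''(\zeta_j)(\varepsilon_j-\bar\varepsilon)^2\Big],$$

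where $\zeta_j\in[0,1]$ and $|\zeta_j-\bar\varepsilon|\le1/(k-1)$. By the strong law of large numbers and bounded convergence, the right-hand side tends to $\frac12f_b''(\theta)\,\theta(1-\theta)<0$. Thus $\Lambda_k(0)<\Lambda_{k-1}(0)$ for all large $k$. ∎
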